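# A SHARP THRESHOLD FOR THE SOLVABILITY OF ABSOLUTE VALUE EQUATIONS WITH RANDOM SINGULAR VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral norm conditions for the unique solvability of $Ax-B|x|=b$ do not change when $A$ and $B$ are multiplied on the right by orthogonal matrices. We determine what happens when these two factors are independent and uniformly distributed. Let $A$ be nonsingular, $b\neq0$ and $\gamma=\|A^{-1}B\|_F/\sqrt n$. Suppose that, as $n\to\infty$, the norm $\|A^{-1}B\|$ stays bounded and $\gamma$ stays away from $1$. First, with probability exponentially close to one, the equation has exactly one solution if $\gamma<1$ and no solution if $\gamma>1$. Second, for $\gamma<1$, a generalized Newton method with a bounded number of continuation steps finds the exact solution from $O(\log\log n)$ linear systems, with probability $1-O(1/n)$. Unique solvability for all right-hand sides at once behaves differently. It fails with probability tending to one when $\|A^{-1}B\|$ exceeds $\pi/2$ by a fixed amount, and this constant is optimal.

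**MSC 2020.** 90C33, 60B20, 65H10.

**Keywords.** Absolute value equations, Unique solvability, Random orthogonal matrices, Phase transition, Generalized Newton method.

## 1. INTRODUCTION

This paper concerns the absolute value equation (AVE)

$$Ax-B|x|=b, \tag{1}$$

with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, where $|x|$ is taken entrywise.

Mangasarian and Meyer [10] proved that, for $B=I$, the condition $\|A^{-1}\|<1$ gives a unique solution for every $b$. Achache [1] extended this to $\|A^{-1}\|\|B\|<1$, and Wu and Shen [16] to $\|A^{-1}B\|<1$. Many other sufficient conditions are known, and the exact property is co-NP-hard to test; see the survey [8]. The generalized Newton method of Mangasarian [9] converges globally if $\|A^{-1}\|\|B\|<1/4$, by [1, 9], and more generally if $\|A^{-1}B\|<1/3$, by [4]. It can cycle when $\|A^{-1}B\|=5/8$, see [4]. All of these are worst-case results, and the experiments of [9] on random equations suggest much better typical behaviour.

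The uniqueness proof in [1] needs only that $AA^T-BB^T$ be positive definite. This suggests asking how much $AA^T$ and $BB^T$ reveal about solvability. The equations that share these two matrices with (1) are

$$AUx-BV|x|=b,\qquad U,V\ \text{orthogonal}. \tag{2}$$

Let $A$ be nonsingular and put

$$G=A^{-1}B,\qquad \gamma=\frac{\|G\|_F}{\sqrt n}.$$

All the equations (2) are uniquely solvable for all $b$ exactly when $\|G\|<1$, since otherwise $U^TGV$ can be given a real eigenvalue at least $1$. In other words, $I-GG^T$ must be positive definite. We show that, for most $U,V$ and a given $b$, what matters is the sign of the *trace* of this matrix, which is $n(1-\gamma^2)$.

Let $U,V$ be independent and Haar distributed, let $b\ne0$, and let $M\ge\max\{1,\|G\|\}$. In the first part we prove that (2) has exactly one solution if $\gamma<1$ and none if $\gamma>1$, except with probability

$$Kn\exp\big(-cn(1-\gamma)^2/M^2\big),$$

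where $c,K$ are absolute constants (Theorem 10). If the left singular vectors are also independent and uniform, and $\|A^{-1}\|\|B\|$ is bounded, the threshold becomes

$$\|A^{-1}\|_F\|B\|_F=n .$$

Thus root mean squares replace the extreme singular values in the condition of [1], and the sufficient condition becomes asymptotically necessary. Criteria that give uniqueness for every $b$ cannot yield this result: for fixed $\delta>0$ and $M$, that property typically fails when $\pi/2+\delta\le\|G\|\le M$, however small $\gamma$ is (Theorem 13).

In the second part we show that the solution can be computed quickly up to the threshold. For fixed $\delta$ and $M$, and $\gamma\le1-\delta$, a continuation version of the generalized Newton method terminates after $O(\log\log n)$ steps with probability $1-O(1/n)$ (Theorem 18).

Several ideas come from earlier work. Averaging over sign changes is classical in geometric probability [15] and in the average-case analysis of pivoting methods [12]. Comparing a random instance with one that has a planted solution is standard for random constraint problems [2]. Radons and Tonelli-Cueto [11] related the solvability of the AVE to the eigenvalue problem $S|x|=\lambda x$. The number $\gamma$ is the outer radius in the single ring theorem [5, 7]. Lemma 12(a) is a resolvent bound of the kind known in that theory [6], and we derive it here from Theorem 10. Transitions in the *mean* number of equilibria of smooth Gaussian systems were studied in [3, 14]. For (2) the mean number of solutions is exactly one on both sides of the threshold, so a different argument is needed. To our knowledge, no sharp solvability threshold for random AVEs has been proved before.

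Section 2 treats solvability and Section 3 the Newton method. Section 4 gives examples, and Section 5 lists open questions.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. We put $D(x)=\operatorname{diag}(\operatorname{sign}x)$ and $e=n^{-1/2}(1,\dots,1)^T$. A *signature* is a diagonal matrix with diagonal entries $\pm1$. For index sets $J,J'$, the symbols $x_J$ and $R_{J'J}$ denote a subvector and a submatrix. A *uniform vector* is uniformly distributed on the unit sphere. The positive constants $c,K$ may change from line to line. They are absolute up to the end of Section 2.2, and may depend on $\delta$ and $M$ afterwards.

## 2. THE SOLVABILITY OF THE AVE

The following setting is used in Sections 2 and 3.

**Assumption 1.** *We have $n\ge3$, the matrix $A$ is nonsingular, $b\ne0$ and $M\ge\max\{1,\|G\|\}$. The matrices $U,V$ are independent and Haar distributed on the orthogonal group $O(n)$.*

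Put $f_0=A^{-1}b/\|A^{-1}b\|$. After multiplication by $(AU)^{-1}$ and a positive scaling of $x$, equation (2) becomes

$$x-S|x|=f,\qquad S=U^TGV,\quad f=U^Tf_0. \tag{3}$$

Here $\|S\|\le M$, $\|S\|_F^2=n\gamma^2$ and $\|f\|=1$. Let $N$ be the number of solutions of (3). For every signature $D$ and every orthogonal $Q$,

$$(SD,f)\quad\text{and}\quad(QSQ^T,Qf)\quad\text{have the same law as }(S,f). \tag{4}$$

We recall two known results.

**Lemma 2** ([13, Theorem 5.1.4]). *If $\xi$ is a uniform vector in $\mathbb R^d$ and $F$ is $\ell$-Lipschitz, then*

$$\mathbb P\big(|F(\xi)-\mathbb EF(\xi)|>s\big)\le K\exp(-cds^2/\ell^2).$$

In particular, the variance of $F(\xi)$ is at most $K\ell^2/d$. Hence, for $F\ge0$, the bound remains true with $(\mathbb EF^2)^{1/2}$ in place of $\mathbb EF$.

**Theorem 3** ([16, Theorem 3.2]). *The AVE (1) is uniquely solvable for every $b$ if and only if $A-BD$ is nonsingular for every diagonal $D$ with entries in $[-1,1]$.*

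### 2.1. Reduction to a linear problem

In Sections 2.1 and 2.2 we suppose that $\gamma\ne1$.

**Definition 4.** *Let $\mathcal N_1(S,f)$ be the solution set of (3). Let $\mathcal N_2(S,f)$ be the set of unit vectors $x$ with $S|x|=\lambda x$ for some $\lambda\ge1$. Define $\mathcal L_1(S,f)$ and $\mathcal L_2(S,f)$ in the same way, with $Sx$ in place of $S|x|$.*

The linear problems are equivariant:

$$\mathcal L_i(QSQ^T,Qf)=Q\,\mathcal L_i(S,f). \tag{5}$$

**Lemma 5.** *Almost surely, $I-S$ is nonsingular, $\#\mathcal L_1=1$, $\#\mathcal L_2\le2n$, and no vector of $\mathcal L_1\cup\mathcal L_2$ has a zero entry.*

*Proof.* The matrix $S$ is similar to $\Sigma W$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ contains the singular values of $G$ in decreasing order and $W$ is Haar distributed. A polynomial in $W$ is almost surely nonzero if it is nonzero at some point of each of the two components of $O(n)$.

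Since $\gamma\neq1$, some $\sigma_i$ differs from $1$. Take $W$ diagonal, with $\pm1$ in position $i$ and $-1$ elsewhere. Both choices give $\det(I-\Sigma W)\neq0$. Hence $I-S$ is almost surely nonsingular.

Let $G$ have rank $k\geq1$. The nonzero eigenvalues of $\Sigma W$ are those of its leading $k\times k$ block. Let $W$ permute the first $k$ coordinates cyclically, with a sign $\pm$ on one entry, and fix the others. The block then has characteristic polynomial $z^k\mp\sigma_1\cdots\sigma_k$, whose discriminant is nonzero. So the nonzero eigenvalues of $S$ are almost surely simple, and $\#\mathcal L_2\le2n$. If $G=0$, then $\mathcal L_2$ is empty.

By (4) and (5), the laws of these finite sets of nonzero vectors are unchanged by an independent Haar rotation. This gives the last assertion. $\square$

**Proposition 6.** *For $i=1,2$ and every measurable $\varphi\ge0$,*

$$\mathbb E\sum_{x\in\mathcal N_i(S,f)}\varphi(S,f,x)=\mathbb E\sum_{x\in\mathcal L_i(S,f)}\varphi(SD(x),f,x). \tag{6}$$

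*In particular, $\mathbb EN=1$.*

*Proof.* A vector $x$ belongs to $\mathcal N_i(S,f)$ if and only if $x\in\mathcal L_i(SD,f)$ for a signature $D$ with $Dx=|x|$. By (4) and Lemma 5, almost surely none of these vectors has a zero entry, so $D=D(x)$. The left side of (6) is therefore

$$\sum_D\mathbb E\sum_{x\in\mathcal L_i(SD,f)}\mathbf 1_{\{D(x)=D\}}\,\varphi(S,f,x).$$

In the term indexed by $D$, replace $S$ by $SD$, using (4). Summing over $D$ gives (6). The choice $i=1$, $\varphi=1$ gives $\mathbb EN=1$. $\square$

### 2.2. The threshold

We write $p(\varepsilon)$ for any bound of the form $K\exp(-cn\varepsilon^2/M^2)$ with absolute constants.

**Definition 7.** *A vector $y$ is $\varepsilon$-typical if $\big|\|y\|-\gamma\big|\le\varepsilon$ and $|\langle y,f\rangle|\le\varepsilon$.*

The vector $Ve$ is uniform, $\|Se\|=\|GVe\|$, and $\langle Se,f\rangle=\langle GVe,f_0\rangle$. Lemma 2 gives

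$$\mathbb P(Se\text{ is not }\varepsilon\text{-typical})\le p(\varepsilon). \tag{7}$$

A solution $x$ depends on $S$, so (7) does not apply to $S|x|/\|x\|$. However, $|x|$ is correlated with $e$, and an atypical solution would leave a visible trace on $Se$. The next lemma makes this precise.

**Lemma 8.** *Let $0<\varepsilon\le M$. Fix a value of $(S,f)$ and a unit vector $u$ such that $Su$ is not $44\varepsilon$-typical. Let $Q$ be Haar distributed and put $s=Q^TD(Qu)e$. Then $Ss$ is $\varepsilon$-typical with probability at most $p(\varepsilon)$.*

*Proof.* We may assume $\varepsilon\ge M/\sqrt{n-1}$, since otherwise the bound is trivial. Almost surely $\|s\|=1$ and

$$s=\alpha u+\beta\xi,\qquad \alpha=\frac{\|Qu\|_1}{\sqrt n},\quad\beta=\sqrt{1-\alpha^2},$$

where $\xi$ is a unit vector orthogonal to $u$. If $O$ is orthogonal and $Ou=u$, then replacing $Q$ by $QO$ changes $s$ into $O^Ts$. Hence $\xi$ is uniform in $u^\perp$.

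Put $r=\|Su\|$. Then $\mathbb E\|S\xi\|^2=(n\gamma^2-r^2)/(n-1)$, and the square root of this number differs from $\gamma$ by at most $M/\sqrt{n-1}\le\varepsilon$. Also, $\alpha$ is a $1$-Lipschitz function of the uniform vector $Qu$, with mean at least $\sqrt{2/\pi}$. By Lemma 2, outside an event of probability $p(\varepsilon)$,

$$\alpha\ge\tfrac12,\qquad\big|\|S\xi\|-\gamma\big|\le2\varepsilon,\qquad|\langle S\xi,f\rangle|\le\varepsilon,\qquad|\langle S\xi,Su\rangle|\le\varepsilon r .$$

Suppose that these inequalities hold and that $Ss$ is $\varepsilon$-typical. From $\alpha Su=Ss-\beta S\xi$ we get $|\langle Su,f\rangle|\le4\varepsilon$. Moreover,

$$\alpha^2(r^2-\gamma^2)=(\|Ss\|^2-\gamma^2)-\beta^2(\|S\xi\|^2-\gamma^2)-2\alpha\beta\langle S\xi,Su\rangle .$$

The right side has absolute value at most $6\varepsilon\gamma+5\varepsilon^2+\varepsilon r$. Therefore

$$|r-\gamma|(r+\gamma)\le24\varepsilon(r+\gamma)+20\varepsilon^2 .$$

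If $r+\gamma>\varepsilon$, this gives $|r-\gamma|\le44\varepsilon$. If $r+\gamma\le\varepsilon$, the same bound is immediate. Thus $Su$ is $44\varepsilon$-typical, contrary to the hypothesis. $\square$

**Proposition 9.** *Let $0<\varepsilon\le M$. The probability that $S|x|/\|x\|$ fails to be $44\varepsilon$-typical for some $x\in\mathcal N_i(S,f)$ is at most $p(\varepsilon)$ for $i=1$, and at most $n\,p(\varepsilon)$ for $i=2$.*

*Proof.* Let $\varphi(S,f,x)$ be the indicator that $Se$ is $\varepsilon$-typical while $S|x|/\|x\|$ is not $44\varepsilon$-typical. By (7), it suffices to bound the left side of (6).

The right side of (6) counts the vectors $x\in\mathcal L_i(S,f)$ for which $SD(x)e$ is $\varepsilon$-typical while $Su$ is not $44\varepsilon$-typical, where $u=x/\|x\|$. Replace $(S,f)$ by $(QSQ^T,Qf)$, with $Q$ an independent Haar matrix. By (5), $x$ becomes $Qx$. The condition on $Su$ is unchanged, and the other condition becomes the $\varepsilon$-typicality of $SQ^TD(Qu)e$ with respect to $f$.

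Now condition on $(S,f)$. By Lemma 8, each $x$ contributes at most $p(\varepsilon)$. Lemma 5 bounds the number of such vectors by $1$ and $2n$, respectively. $\square$

We can now prove the main result.

**Theorem 10.** *Under Assumption 1, there are absolute constants $c,K>0$ such that the following holds with $\Theta=\exp\big(-cn(1-\gamma)^2/M^2\big)$.*

*(i) If $\gamma<1$, then, with probability at least $1-Kn\Theta$, the AVE (2) has exactly one solution and the map $x\mapsto AUx-BV|x|$ is onto $\mathbb R^n$.*

*(ii) If $\gamma>1$, then, with probability at least $1-K\Theta$, the AVE (2) has no solution.*

*Proof.* Put $\varepsilon=|1-\gamma|/100$, and note that $\varepsilon\le M$.

(i) Every $x\in\mathcal N_2$ satisfies $\|S|x|\|\ge1>\gamma+44\varepsilon$. By Proposition 9, $\mathcal N_2$ is empty outside an event of probability $n\,p(\varepsilon)$.

Suppose that $\mathcal N_2$ is empty and fix any $w\in\mathbb R^n$. The solutions of $x=t(S|x|+w)$, $0\le t\le1$, form a bounded set. Indeed, an unbounded sequence of them would give, after normalization, a unit vector $u$ with $u=tS|u|$ and $0<t\le1$, that is, an element of $\mathcal N_2$. By Schaefer's fixed point theorem, $x-S|x|=w$ has a solution. This proves surjectivity and shows that $\mathbb P(N=0)\le n\,p(\varepsilon)$.

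Since $\mathbb EN=1$,

$$\mathbb P(N\ge2)\le\mathbb E\max\{N-1,0\}=\mathbb P(N=0).$$

This proves (i).

(ii) Let $x$ solve (3). Put $y=S|x|/\|x\|$ and $\mu=1/\|x\|$. Then $y+\mu f$ is a unit vector, so

$$1=\|y\|^2+2\mu\langle y,f\rangle+\mu^2\ge\|y\|^2-\langle y,f\rangle^2 .$$

Hence $\|y\|\le1+|\langle y,f\rangle|$. If $y$ were $44\varepsilon$-typical, we would get $\gamma\le1+88\varepsilon$, which is false. Proposition 9 now gives $\mathbb P(N\ge1)\le p(\varepsilon)$. $\square$

In case (ii) we still have $\mathbb EN=1$. Consequently $\mathbb E[N\mid N\ge1]\ge1/(K\Theta)$: the mean is carried by rare equations with very many solutions.

### 2.3. The linearization at the solution

In this subsection $\gamma\le1-\delta$, where $0<\delta<1$. Let $x^*$ be the solution of (3) on the event $\{N=1\}$, and put

$$x^\circ=(I-S)^{-1}f,\qquad R=(I-S)^{-1}S .$$

Although $D(x^*)$ depends on $S$, the matrix $SD(x^*)$ has nearly the same law as $S$.

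**Lemma 11.** *For every measurable set $\mathcal E$,*

$$0\le\mathbb P\big((S,f,x^\circ)\in\mathcal E\big)-\mathbb P\big(N=1,\ (SD(x^*),f,x^*)\in\mathcal E\big)\le\mathbb P(N\ne1).$$

*Proof.* For the first inequality, apply (6) with $i=1$ and $\varphi(S,f,x)=\mathbf 1_{\mathcal E}(SD(x),f,x)$. The second follows by applying the first to the complement of $\mathcal E$. $\square$

**Lemma 12.** *There is $L=L(\delta,M)\ge1$ such that the following statements hold with probability at least $1-K/n$:*

*(a) $\|(I-S)^{-1}\|\le L$ and $\|R\|\le L$;*

*(b) $\|R_{J'J}\|\le L\big(\max\{|J|,|J'|\}/n\big)^{1/4}$ for all index sets $J,J'$;*

*(c) $|J|/n\le L\|x^\circ_J\|^{2/5}$ for all index sets $J$;*

*(d) $|\langle Rf,f\rangle|\le Ln^{-1/4}$.*

*Proof.* By enlarging $K$, we may assume that $n$ is large. Let $0<\varepsilon\le\delta/100$. By Proposition 9, Theorem 10 and Lemma 11, the vector $Sx^\circ/\|x^\circ\|$ is $44\varepsilon$-typical outside an event of probability $n\,p(\varepsilon)$. When it is, $\|x^\circ\|\le1+(1-\delta/2)\|x^\circ\|$. Since $Rf=Sx^\circ$, we obtain

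$$\|(I-S)^{-1}f\|\le2/\delta,\qquad|\langle Rf,f\rangle|\le88\varepsilon/\delta. \tag{8}$$

The choice $\varepsilon=n^{-1/4}$ proves (d).

Statements (a) and (b) concern $S$ alone. To prove them, take $f_0$ uniform and independent of $U,V$. Then $f$ is uniform and independent of $S$. Put $q(\varepsilon)=(n\,p(\varepsilon))^{1/2}$. By Markov's inequality, outside a set of matrices $S$ of probability $q(\varepsilon)$, the unit vectors $f$ that violate (8) have normalized measure at most $q(\varepsilon)$.

*Proof of (a).* Take $\varepsilon=\delta/100$, so that $q(\varepsilon)\le\exp(-c_1n)$ with $c_1=c_1(\delta,M)>0$. Let $v$ be a right singular vector of $(I-S)^{-1}$ for its largest singular value. On the unit sphere, $\langle f,v\rangle$ has density at least $\frac12(1-s^2)^{n/2}$ for $|s|<1$. For $0<\eta\le1/4$, the set $\{|\langle f,v\rangle|\ge\eta\}$ therefore has measure at least $\eta(1-4\eta^2)^{n/2}$.

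For a sufficiently small $\eta=\eta(\delta,M)$ and large $n$, this exceeds $\exp(-c_1n)$. Some $f$ in that set then satisfies (8), and

$$\eta\,\|(I-S)^{-1}\|\le\|(I-S)^{-1}f\|\le2/\delta .$$

Since $R=(I-S)^{-1}-I$, this proves (a).

*Proof of (b).* Take $\varepsilon=n^{-1/4}$ and average $\langle Rf,f\rangle$ over the sphere. Together with (a), this gives

$$\|R\|\le K,\qquad|\operatorname{tr}R|/n\le Kn^{-1/4},$$

outside an event of probability $K/n$. Fix such an $R$. By (4), we may replace it by $Q^TRQ$, with $Q$ Haar distributed.

For fixed unit vectors $y,z$, write $y=\langle y,z\rangle z+y'$. Apply Lemma 2 to $\langle RQz,Qz\rangle$ and, conditionally on $Qz$, to $\langle RQz,Qy'\rangle$. This gives

$$\mathbb P\big(|\langle RQz,Qy\rangle|>|\operatorname{tr}R|/n+2s\big)\le K\exp(-cns^2). \tag{9}$$

The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points. The norm of a $k\times k$ matrix is at most twice the largest absolute value of its bilinear form on this net [13, Chapter 4]. Over all sets with $|J|=|J'|=k$, the number of pairs of net points is at most

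$$\binom nk^2\,81^k\le\exp\big(K\sqrt{kn}\big).$$

Use (9) with $s=K'(k/n)^{1/4}$ and $K'$ large. The union bound for this value of $k$ is at most $K\exp(-\sqrt{kn})$. Summing over $k$ proves (b), since smaller sets can be enlarged to a common size.

*Proof of (c).* By (4), $x^\circ/\|x^\circ\|$ has the law of $g/\|g\|$, where $g$ is a standard Gaussian vector. Also $\|x^\circ\|\ge1/(1+M)$, and $\|g\|\le2\sqrt n$ except with exponentially small probability. The probability that at least $j$ entries satisfy $|g_i|\le(j/n)^2/6$ is at most

$$\binom nj\Big(\frac{j^2}{6n^2}\Big)^j\le\Big(\frac j{2n}\Big)^j .$$

The sum of these bounds over $1\le j\le n$ is at most $K/n$. Outside these events, let $|J|=k\ge1$ and take $j=\lceil k/2\rceil$. At least $k/2$ entries of $g_J$ exceed $(k/n)^2/24$ in absolute value. Hence $\|x_J^\circ\|\ge c(k/n)^{5/2}$, which is (c). $\square$

### 2.4. Unique solvability for every right-hand side

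The exceptional event in Theorem 10(i) depends on $b$, and this cannot be avoided. For uniqueness with all $b$ at once, the spectral norm condition is typically necessary up to a factor $\pi/2$.

**Theorem 13.** *Fix $\delta>0$ and $M$. Suppose that Assumption 1 holds and $\|G\|\ge\pi/2+\delta$. Then the probability that (2) is uniquely solvable for every right-hand side tends to $0$ as $n\to\infty$, uniformly in $A$ and $B$. The constant $\pi/2$ cannot be lowered.*

*Proof.* Choose $\delta'>0$ so small that $t=(1-\delta')/(1+\delta')$ satisfies $t(\pi/2+\delta)>\pi/2$. If $\gamma\ge1+\delta'$, Theorem 10(ii) applies. Otherwise replace $G$ by $tG$; by Theorem 3, it suffices to treat this matrix. We may thus assume that $\gamma\le1-\delta'$ and that $\sigma=\|G\|$ exceeds $\pi/2$ by a fixed amount. Absorbing the singular vectors of $G$ into $U$ and $V$, we may also assume $G=\operatorname{diag}(\sigma,\Sigma')$.

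Let $u^T$ and $v^T$ be the first rows of $U$ and $V$. Put $D=D(u)D(v)$ and $W=VDU^T$. Then $SD$ is similar to $GW$. The first row of $W$ is $(\alpha,\beta a^T)$, where

$$\alpha=\sum_i|u_iv_i|,\qquad\beta=\sqrt{1-\alpha^2},\qquad\|a\|=1 .$$

The law of large numbers, applied to Gaussian representations of $u$ and $v$, shows that $\alpha\to2/\pi$ in probability.

Multiplying the last $n-1$ rows of $V$ by an orthogonal matrix changes neither $D$ nor the first row of $W$. Hence

$$W=\begin{pmatrix}1&0\\0&O\end{pmatrix}\begin{pmatrix}\alpha&\beta a^T\\ \beta a&I-(1+\alpha)aa^T\end{pmatrix},$$

where $O$ is Haar distributed on $O(n-1)$ and independent of $(\alpha,a)$. Put $S'=\Sigma'O$ and $\theta=\langle(I-S')^{-1}S'a,a\rangle$. Factoring $I-S'$ from the last $n-1$ rows of $I-GW$ gives

$$\det(I-SD)=\det(I-S')\Big[(1-\sigma\alpha)\big(1+(1+\alpha)\theta\big)-\sigma\beta^2\theta\Big]. \tag{10}$$

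We have $\|\Sigma'\|_F/\sqrt{n-1}\le\gamma$. Conditionally on $a$, and after conjugation by an independent Haar matrix, $(S',a)$ has the form (3) in dimension $n-1$. Lemma 12(d) therefore shows that $\theta\to0$ in probability.

Next apply Lemma 12(a) to $(j/m)S'$ for $j=0,\dots,m$, with a fixed integer $m>LM$. By the Neumann series, $I-\tau S'$ is then nonsingular for all $\tau\in[0,1]$, with probability tending to one. In that case $\det(I-S')>0$.

Thus (10) is negative with probability tending to one. When it is negative, $I-\tau SD$ is singular for some $\tau\in(0,1)$, and Theorem 3 gives the conclusion.

Finally, if $G$ has rank one, then $\det(I-SD)=1-\sigma v^TDu$ for every diagonal $D$. Unique solvability for all right-hand sides is then equivalent to $\sigma\alpha<1$. For fixed $\sigma<\pi/2$, this has probability tending to one. $\square$

## 3. A GENERALIZED NEWTON METHOD FOR THE AVE

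Write $\tilde A=AU$ and $\tilde B=BV$. We use the Newton step of [1, 9], with the nonsmooth term switched on gradually over the first $m$ steps:

$$\big(\tilde A-t_k\tilde BD(x^{k-1})\big)x^k=b,\qquad t_k=\min\{k/m,1\}. \tag{11}$$

For $m=1$ this is the unmodified generalized Newton method. All linear systems are solved exactly.

### 3.1. Algorithm

> **Input:** $\tilde A$, $\tilde B$, $b$ and an integer $m\ge1$.
>
> Solve $\tilde Ax^0=b$ and set $k:=0$.
>
> **while** $\tilde Ax^k-\tilde B|x^k|\ne b$ **do**
>
> $\qquad$ set $k:=k+1$ and compute $x^k$ from (11).
>
> **Output:** $x^k$.

### 3.2. Convergence

We work with the normalization (3) and the family of equations

$$x-tS|x|=f,\qquad0\le t\le1. \tag{12}$$

Let $\gamma\le1-\delta$, and let $L$ be the constant of Lemma 12.

**Definition 14.** *A solution $y$ of (12) is regular if statements (a), (b), (c) of Lemma 12 hold with $S$ replaced by $T=tSD(y)$, with $R=(I-T)^{-1}T$, and with $x^\circ$ replaced by $y$.*

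A regular solution has no zero entry, and $\|y\|\le L$.

**Lemma 15.** *For each fixed $t\in[0,1]$, with probability at least $1-K/n$, equation (12) has exactly one solution and this solution is regular. The constant $K$ does not depend on $t$.*

*Proof.* Apply Theorem 10 and Lemmas 11 and 12 to $tG$, with the same $\delta$ and $M$. $\square$

The next two lemmas are deterministic. For a regular solution $y$ and any $x$, let

$$J(x,y)=\{i:\operatorname{sign}x_i\ne\operatorname{sign}y_i\}.$$

For $i\in J=J(x,y)$, both $|x_i|$ and $|y_i|$ are at most $|x_i-y_i|$. With (c), this gives

$$\|y_J\|\le\|(x-y)_J\|,\qquad|J|/n\le L\|x-y\|^{2/5}. \tag{13}$$

**Lemma 16.** *There is $m_1=m_1(L,M)$ with the following property. If $m\ge m_1$, $y$ is a regular solution at $t$, and $|t'-t|\le1/m$, then (12) has a solution $y'$ at $t'$ with $\|y'-y\|\le K/m$.*

*Proof.* Put $\omega(z)=|y+z|-D(y)(y+z)$. This continuous function is supported on $J(y+z,y)$ and satisfies $|\omega_i(z)|\le2|z_i|$. The vector $y+z$ solves (12) at $t'$ exactly when

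$$z=\Phi(z):=RD(y)\omega(z)+(t'-t)(I-T)^{-1}S|y+z| .$$

Let $\rho=2LM(L+1)/m$ and $\kappa=(4L)^{-4}$. Consider the compact convex set

$$Z=\big\{z:\ \|z\|\le(2L+1)\rho,\ \ \|z_J\|\le\rho\ \text{ whenever }|J|\le\kappa n\big\}.$$

Take $m_1$ so large that $(2L+1)\rho\le1$ and $L((2L+1)\rho)^{2/5}\le\kappa$.

For $z\in Z$, the second term of $\Phi(z)$ has norm at most $\rho/2$. By (13), the support of $\omega(z)$ has at most $\kappa n$ elements, so $\|\omega(z)\|\le2\rho$. By (a) and (b),

$$\|\Phi(z)\|\le2L\rho+\rho/2,\qquad\|\Phi(z)_{J'}\|\le\tfrac14\cdot2\rho+\rho/2\quad\text{if }|J'|\le\kappa n .$$

Thus $\Phi$ maps $Z$ into itself, and Brouwer's theorem gives the result. $\square$

**Lemma 17.** *There is $h_0=h_0(L)>0$ with the following property. Let $y$ be a regular solution at $t$, let $J=J(x,y)$, and suppose that $h=\|y_J\|\le h_0$. Then $I-tSD(x)$ is nonsingular, and $x^+=(I-tSD(x))^{-1}f$ satisfies*

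$$\|(x^+-y)_{J'}\|\le4Lh\big(\max\{|J|,|J'|\}/n\big)^{1/4}\quad\text{for every }J'. \tag{14}$$

*In particular, $\|x^+-y\|\le4Lh$.*

*Proof.* The diagonal matrix $E=I-D(y)D(x)$ is supported on $J$, has norm at most $2$, and satisfies

$$I-tSD(x)=(I-T)(I+RE).$$

By (b) and (c), $\|R_{JJ}\|\le L(Lh^{2/5})^{1/4}$, which is at most $1/4$ if $h_0$ is small enough. The matrix $I+RE$ is block triangular, with diagonal blocks $I+R_{JJ}E_{JJ}$ and $I$. It is therefore nonsingular.

The equation $(I+RE)x^+=y$ gives $\|x_J^+\|\le2h$. Hence $x^+-y=-REx^+$, where $Ex^+$ is supported on $J$ and has norm at most $4h$. Now (b) gives (14). $\square$

**Theorem 18.** *Let Assumption 1 hold and let $\gamma\le1-\delta$. There are constants $m_0$ and $K$, depending only on $\delta$ and $M$, such that the following holds for every $m\ge m_0$. With probability at least $1-Km/n$, the algorithm is well defined and returns the unique solution of (2) after at most*

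$$m+K\log\log n$$

*steps. There is also $\gamma_0=\gamma_0(M)>0$ such that the same conclusion holds with $m=1$ when $\gamma\le\gamma_0$.*

*Proof.* By Lemma 15, outside an event of probability $Km/n$, equation (12) has a unique solution $y^k$ at every $t_k$, $k\geq 0$, and all these solutions are regular. Put $\Delta_k=\|y^{k+1}-y^k\|$. If $m\ge m_1$, Lemma 16 and uniqueness give $\Delta_k\le K/m$. For $k\ge m$ we have $\Delta_k=0$.

For $k\ge1$, put $J_k=J(x^{k-1},y^k)$ and $h_k=\|y^k_{J_k}\|$. Since $x^0=y^0=f$, (13) gives $h_1\le\Delta_0$.

Suppose that $h_k\le h_0$. By Lemma 17, $x^k$ is defined and $\|x^k-y^{k+1}\|\le4Lh_k+\Delta_k$. By (c) and (13),

$$|J_k|/n\le Lh_k^{2/5},\qquad|J_{k+1}|/n\le L(4Lh_k+\Delta_k)^{2/5}.$$

Using (13) again, and then (14) with $J'=J_{k+1}$, we obtain

$$h_{k+1}\le\|(x^k-y^k)_{J_{k+1}}\|+\Delta_k\le K_1h_k(h_k+\Delta_k)^{1/10}+\Delta_k, \tag{15}$$

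where $K_1\ge1$ depends only on $L$.

Choose $h_*\in(0,h_0]$ with $K_1(2h_*)^{1/10}\le1/2$. Then choose $m_0\ge m_1$ so that $\Delta_k\le h_*/2$ for all $k$ whenever $m\ge m_0$. By induction, (15) gives $h_k\le h_*$ for all $k$. In particular, every step is well defined.

For $k\ge m$, the numbers $q_k=K_1^{10}h_k$ satisfy

$$q_{k+1}\le q_k^{11/10},\qquad q_m\le2^{-11}.$$

If $J_k$ is nonempty, (c) gives $q_k\ge h_k\ge(Ln)^{-5/2}$. Hence $J_k$ is empty for some $k$ with $m\le k\le m+K\log\log n$. For that $k$, Lemma 17 gives $x^k=y^k$, which is the solution of (3).

For the last assertion, take $\delta=1/2$, $m=1$ and $\gamma\le\gamma_0\le1/2$. Only the bound $\Delta_0\le h_*/2$ needs a new proof. Proposition 9 with $\varepsilon=\gamma_0$ shows that, outside an event of probability $p(\gamma_0)$,

$$\Delta_0=\|S|y^1|\|\le45\gamma_0L .$$

It suffices to take $\gamma_0\le h_*/(90L)$. $\square$

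## 4. EXAMPLES

The following statements are consequences of the theorems above, not numerical experiments. "Typically" means with probability tending to one as $n\to\infty$.

**Example 19** (prescribed singular values). Replace $A,B$ in (2) by $P_1A,P_2B$, where $P_1,P_2$ are further independent Haar matrices. Suppose that $\|A^{-1}\|\|B\|\le M$, with $M$ fixed. Then

$$\gamma^2=\frac1n\sum_j\sigma_j(B)^2\|\Lambda w_j\|^2,\qquad\Lambda=\operatorname{diag}\big(1/\sigma_i(A)\big),$$

where the $w_j$ are the columns of a Haar matrix. Lemma 2 gives

$$\mathbb E|\gamma^2-\bar\gamma^2|\le\frac{KM^2}{\sqrt n},\qquad\bar\gamma=\frac{\|A^{-1}\|_F\|B\|_F}{n}.$$

Condition on $P_1,P_2$ and fix $\delta>0$. If $\bar\gamma\le1-\delta$, there is typically exactly one solution, and the algorithm finds it in $O(\log\log n)$ steps. If $\bar\gamma\ge1+\delta$, there is typically no solution.

**Example 20** (the case $B=I$). Consider $PAUx-|x|=b$, where $P,U$ are independent Haar matrices and $b$ is an independent standard Gaussian vector. Multiplication by $P^T$ gives an equation of type (2) whose right-hand side is independent of $P$ and $U$. For bounded $\|A^{-1}\|$, the threshold is

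$$\frac1n\sum_i\sigma_i(A)^{-2}=1 .$$

For instance, let half of the singular values equal $2$. If the others equal $0.8$, there is typically exactly one solution, although the condition of [10] fails. If the others equal $0.7$, there is typically none.

**Example 21** (the first test problem of [1]). Let $A=\operatorname{tridiag}(-1,10,-1)$ and $B=\tau\operatorname{tridiag}(-1,5,-1)$, with $\tau>0$. These matrices are diagonalized by the same sine basis, so

$$\gamma^2\longrightarrow\frac{\tau^2}{\pi}\int_0^\pi\Big(\frac{5-2\cos\vartheta}{10-2\cos\vartheta}\Big)^2d\vartheta=\tau^2\Big(1-\frac{10}{\sqrt{96}}+\frac{250}{96^{3/2}}\Big).$$

Denote the last expression by $(\tau/\tau_*)^2$, so that $\tau_*\approx2.02$. Table 1 gives the limiting ranges for the rotated equation (2).

| Conclusion | Range | Source |
|---|---|---|
| Newton's method converges for all $U,V,b$ | $\tau<2/7$ | [1] |
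| Newton's method converges for all $U,V,b$ | $\tau<4/7$ | [4] |
| Unique solution for all $U,V,b$ | $\tau<8/7$ | [1] |
| Unique solution for all $U,V,b$ | $\tau<12/7$ | [16] |
| Typically one solution, found in $O(\log\log n)$ steps | $\tau<\tau_*$ | Theorems 10, 18 |
| Typically no solution | $\tau>\tau_*$ | Theorem 10 |

*Table 1. Ranges of $\tau$ in Example 21.*

**Example 22** (a restriction on $\|G\|$ is needed). Let $G$ have rank one and norm $\gamma\sqrt n$, with $\gamma>1$ fixed. Then $S=\gamma\sqrt n\,uv^T$ for independent uniform vectors $u,v$. The set $\mathcal N_2$ is empty whenever $\gamma\sqrt n\,|\langle v,|u|\rangle|<1$, and a solution then exists by the proof of Theorem 10(i). Since $\sqrt n\,\langle v,|u|\rangle$ is asymptotically standard normal, this event has positive limiting probability. Thus the condition $M=o(\sqrt n)$, under which Theorem 10(ii) gives typical unsolvability for fixed $\gamma>1$, cannot be relaxed to $M=O(\sqrt n)$.

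## 5. CONCLUDING REMARKS

For AVEs with independent uniform right singular vectors and bounded $\|A^{-1}B\|$, the solvability of a given equation changes at $\|A^{-1}B\|_F=\sqrt n$. At any fixed distance below this threshold, in terms of $\gamma$, the solution is typically unique and is found by $O(\log\log n)$ Newton steps with continuation. At any fixed distance above it, there is typically no solution. These statements describe most equations with given $AA^T$ and $BB^T$, and they do not certify an individual structured pair.

Three questions remain open. The first is whether the same threshold holds when only $V$ is random, or for matrices with independent non-Gaussian entries. The second is to find the exact typical range of the unmodified Newton method, which Theorem 18 covers only for small $\gamma$. The third is to locate the typical threshold for uniqueness with all right-hand sides. Theorem 13 and [16] place it between $\|G\|=1$ and $\|G\|=\pi/2$, and its value depends on the remaining singular values.
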